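# On the Stability of Cheap Receding Horizon Control for Strict Feedback Systems: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Westenbroek, Siththaranjan, Sarwari, Tomlin and Sastry showed that receding horizon control with running cost $|y|^2+\epsilon|u|^2$ stabilizes a minimum-phase system, for any fixed horizon and sampling period, once $\epsilon$ is small. We give a short, self-contained proof in their setting of square strict feedback systems with linear growth bounds, where minimizers are assumed to exist. It rests on one estimate along a single optimal trajectory. Two points in the original statement must be made precise, and examples show that it is false otherwise. Global exponential stability must be measured in the normal coordinates. The zero dynamics must be globally exponentially stable in a way that is robust to the output, which is automatic for a globally Lipschitz vector field. The same estimate covers unequal relative degrees, and it gives instability for exponentially non-minimum-phase systems at a fixed horizon and small $\epsilon$. A linear example refutes the original paper's lower bound on the horizon, which was claimed uniformly in $\epsilon$.

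## I. Introduction

Receding horizon control (RHC) stabilizes a nonlinear system by repeatedly solving a finite horizon problem, whose length largely sets the computational price. Without terminal costs or constraints, the general theory asks for a long horizon. Westenbroek et al. [1, Theorem 2] showed that the choice of cost can remove this requirement. For exponentially minimum-phase strict feedback systems with linear growth, any horizon will do if the input weight $\epsilon$ is small enough.

How much theory does this result need? The argument outlined in [1] proves a general stability theorem for continuous-time RHC, bounds the infinite horizon value function, and builds a detectability function for the whole state. It then combines the three as $\epsilon\to0$. We know of no other proof. The details are in a supplement that was not available to us, so our comparison is with the outline.

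Two lines of earlier work supply our tools. The first is the theory of RHC with semidefinite costs. Grimm et al. [2] add a storage function to the value function and show that the sum decreases from one re-planning to the next. This is the basis of [1], and it is sharpened in [3]. Discrete-time minimum-phase systems are treated, for long horizons, in [4]. We borrow the sum from [2], but use it only inside one horizon and only for the outputs and their derivatives. Testing pieces of a minimizer against a simple competitor is also familiar from turnpike theory [5].

The second line is cheap control [6], [7], which provides the fast-slow scaling. Our Lemma 1, including its comparison controller, is the bound of [1, Lemma 2] applied to the tail of a minimizer. We prove it again.

What is new is that we never compare the values of successive problems. Every optimal trajectory drives the scaled output variables close to zero within a boundary layer and keeps them there until the end of its horizon. The closed loop therefore follows the zero dynamics, which supply the contraction. No infinite horizon problem, general RHC theorem or Lyapunov function for the zero dynamics is needed. The whole proof is Appendix A, and it uses only pole placement, the Lyapunov equation and Gronwall's inequality.

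We state the minimum-phase hypothesis in the robust form (4), and the conclusion in normal coordinates. These are our only departures from the wording of [1, Theorem 2], and Section IV-D shows that the theorem fails if either is dropped. The other main result of [1], its Theorem 3 on non-minimum-phase systems, is false as stated. Section IV-C gives a counterexample and proves an instability theorem for fixed horizons.

## II. Receding Horizon Control with a Cheap Cost

Consider
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\tag{1}$$
with $x\in\mathbb R^n$, $f(0)=0$ and $h(0)=0$. For $\epsilon,T>0$, the planning problem is to minimize
$$\int_0^T\ell\,dt,\qquad \ell=|y|^2+\epsilon|u|^2,\tag{2}$$
over measurable, essentially bounded controls. As in [1], we assume that a minimizer exists from each initial state. It need not be unique.

Fix $\Delta t\in(0,T]$. At each time $k\Delta t$, RHC selects any minimizer from the current state and applies it for a time $\Delta t$. Thus each sampling interval of the closed loop is the initial piece of an optimal trajectory.

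## III. Nonlinear Geometry and the Cheap Control Scaling

### A. Normal Form and Structural Assumptions

The following two assumptions are the part of [1, Assumptions 3–6] that we need.

**Assumption 1.** There are $q$ inputs and $q$ outputs, each output having relative degree $r$. A global change of coordinates fixing the origin brings (1) to the strict feedback form
$$\begin{aligned}\dot\xi&=F\xi+G\,[\,b(\xi,\eta)+A(\xi,\eta)u\,],\\ \dot\eta&=f_0(\eta)+g_0(\eta)y,\qquad y=C\xi=\xi_1,\end{aligned}\tag{3}$$
with locally Lipschitz coefficients and bounded $A^{-1}$.

Here $\xi=(\xi_1,\dots,\xi_r)$ with $\xi_k=y^{(k-1)}$, and $(F,G,C)$ is the chain of $r$ integrators. In particular, $(F,G)$ is controllable and $(F,C)$ is observable.

**Assumption 2.** For some $c_0$,
$$|b|\le c_0(|\xi|+|\eta|),\qquad |f_0|\le c_0|\eta|,\qquad |A|\le c_0,\qquad |g_0|\le c_0 .$$

### B. Zero Dynamics

The zero dynamics are $\dot\eta=f_0(\eta)$. We call (3) *exponentially minimum-phase* if there are $M,\lambda>0$ and a finite function $\Gamma$ such that, for every continuous signal $y$ and every $t\ge0$, the $\eta$-equation satisfies
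$$|\eta(t)|\le Me^{-\lambda t}|\eta(0)|+\Gamma(t)\,\|y\|_{L^2(0,t)}.\tag{4}$$
This is vacuous for full-state linearizable systems, which have no $\eta$.

For $y=0$, (4) is global exponential stability of the zero dynamics. Conversely, that stability gives (4) under either of the customary regularity conditions.

- **$f_0$ is globally Lipschitz, with constant $\Lambda$.** By Gronwall's inequality, the forced and unforced solutions differ by at most $c_0\sqrt t\,e^{\Lambda t}\|y\|_{L^2(0,t)}$.
- **There is a Lyapunov function** $U$ with $c_1|\eta|^2\le U\le c_2|\eta|^2$, $\nabla U\cdot f_0\le-c_3|\eta|^2$ and $|\nabla U|\le c_4|\eta|$. Then $\dot U\le-\frac{c_3}{2c_2}U+\frac{(c_0c_4)^2}{2c_3}|y|^2$, which integrates to (4).

### C. Fast-Slow Coordinates

For $\epsilon\le1$, put
$$\mu=\epsilon^{1/(2r)},\qquad z_k=\mu^{k-1}\xi_k,\qquad v=\mu^ru,\qquad w=(z,\eta).$$
The $\eta$-equation is unchanged, and
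$$\mu\dot z=Fz+G(\mu^rb+Av),\qquad y=Cz,\qquad \ell=|y|^2+|v|^2.\tag{5}$$
Since $|z|\le|\xi|\le\mu^{1-r}|z|$, Assumption 2 gives
$$|\mu^rb|\le c_0\mu(|z|+|\eta|).\tag{6}$$

From now on, a *constant* may depend on the system, $T$ and $\Delta t$, but not on $\mu$, the time, the initial state or the choice of minimizers. We write $X\lesssim Y$ if $X$ is at most a constant times $Y$.

## IV. The Consequences of a Small Input Weight

Assumptions 1 and 2 are in force unless we say otherwise. The proofs are in the appendices.

### A. Performance Bounds

Consider an optimal trajectory for (2), and let $E(t)=\int_t^T\ell\,ds$ be its remaining cost. Neither of the next two lemmas assumes any stability of the zero dynamics.

**Lemma 1.** *For $\mu\le1$ and $t\in[0,T]$,*
$$E(t)\lesssim\mu|z(t)|^2+\mu^2|\eta(t)|^2 .$$

The reason is that the optimizer could switch at time $t$ to a fast linearizing feedback. Because the bound holds at every $t$, it controls the state as well as the cost.

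**Lemma 2.** *There is a constant $c>0$ such that, for all small $\mu$ and all $t\in[0,T]$,*
$$|z(t)|^2\lesssim(e^{-ct/\mu}+\mu)|w(0)|^2,\qquad |\eta(t)|\lesssim|w(0)|,\qquad \int_0^T|y|^2\,ds\lesssim\mu|w(0)|^2 .$$

### B. Stability for Minimum-Phase Systems

**Theorem 1** (cf. [1, Theorem 2]). *Let Assumptions 1 and 2 hold, and let (3) be exponentially minimum-phase in the sense of (4), the full-state linearizable case included. For every $T\ge\Delta t>0$ there is $\bar\epsilon>0$ such that RHC makes (3) globally exponentially stable for each $\epsilon\in(0,\bar\epsilon]$. More precisely, for some constant $\alpha>0$ and all $t\ge0$,*
$$|(\xi,\eta)(t)|\lesssim\epsilon^{-\frac{r-1}{2r}}e^{-\alpha t}\,|(\xi,\eta)(0)|.\tag{7}$$

The case $T=\Delta t$, which [1] identifies with one step of value iteration, needs no separate treatment. In the original coordinates, (7) always gives global asymptotic stability. It gives global exponential stability whenever $|x|$ and $|(\xi,\eta)|$ are within constant factors of each other.

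### C. Instability for Non-Minimum-Phase Systems

The closed loop also follows the zero dynamics when they repel.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\dim\eta\ge1$, and let the origin of $\dot\eta=-f_0(\eta)$ be locally exponentially stable. For every $T\ge\Delta t>0$ there is $\bar\epsilon>0$ such that the origin is unstable under RHC for each $\epsilon\in(0,\bar\epsilon]$.*

This is the fixed-horizon form of [1, Lemma 3]. Theorem 3 of [1] claims more when $\dot x=-f(x)$ is also exponentially stable: below some horizon, no $\epsilon$ stabilizes the system. The next example contradicts that claim, and also the uniformity in $T$ asserted in [1, Lemma 3].

**Example 1.** The system
$$\dot y=y-3\eta+u,\qquad\dot\eta=y+\eta$$
is controllable and observable. Its poles are $1\pm i\sqrt3$ and its zero dynamics are $\dot\eta=\eta$, so it meets the hypotheses of [1, Theorem 3]. Yet RHC with $\Delta t=T$ and $\epsilon=T/6$ is globally exponentially stabilizing for every sufficiently small $T$. On average, it acts as the stabilizing feedback $u=-3y$.

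### D. Relaxing Assumptions

Part (a) below gives an extension anticipated in [1, Section IV-D]. Part (b) says what survives without the robustness in (4).

**Proposition 1.** *Let $T\ge\Delta t>0$.*

*(a) Allow the outputs in (3) to have different relative degrees $r_1,\dots,r_q$, and keep the other hypotheses of Theorem 1. Then RHC still makes (3) globally exponentially stable for all small $\epsilon$.*

*(b) In Theorem 1, replace (4) by global exponential stability of the zero dynamics alone. Then for each $R>0$ there is $\bar\epsilon>0$ such that (7) holds whenever $\epsilon\le\bar\epsilon$ and $|(\xi,\eta)(0)|\le R$.*

Two examples explain the form of Theorem 1. Both satisfy [1, Assumptions 3–6] and the standing assumptions of [1] on minimizers and value functions.

**Example 2.** The system $\dot x=u/\cosh x$, $y=\sinh x$ has normal form $\dot y=u$. For no $\epsilon,T,\Delta t$ is its closed loop globally exponentially stable in the coordinate $x$.

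The second example adapts an idea of Teel and Hespanha [8], who showed that global exponential stability with linear growth need not survive a decaying input.

**Example 3.** Choose smooth functions with the following properties:

- $\beta:\mathbb R\to[0,1]$ is supported in $[-\frac13,\frac13]$ and equals $1$ near $0$;
- $\gamma:\mathbb R\to[0,1]$ is supported in $[1,3]$, with $\gamma(2)=1$;
- $\phi:\mathbb R\to[-2,1]$ equals $1$ on $[2,3]$ and $-2$ outside $[1,4]$.

The system
$$\dot y=\beta(\eta_1)(\eta_1+\eta_2)+u,\qquad \dot\eta_1=-\eta_1+\gamma(\eta_1)y,\qquad \dot\eta_2=\phi(\eta_1)\eta_2$$
has globally exponentially stable zero dynamics. With $T=\Delta t=1$, there is no $\epsilon>0$ for which its closed loop is globally exponentially stable.

## V. Conclusion

For strict feedback systems with linear growth, cheap RHC at a fixed horizon and sampling period follows the zero dynamics. One estimate makes this precise, and it yields stability under (4) and instability when the zero dynamics repel exponentially. Example 1 shows that the picture can change when the horizon shrinks with the input weight. It would be useful to know which non-minimum-phase systems can be stabilized in that regime.

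## Appendix A. Proof of Theorem 1

Since $|\dot\eta|\le c_0(|\eta|+|y|)$, the Gronwall and Cauchy–Schwarz inequalities give, along every trajectory,
$$|\eta(s)|^2\lesssim|\eta(t)|^2+\int_t^s|y|^2,\qquad 0\le t\le s\le T.\tag{8}$$

**Proof of Lemma 1.** Fix $K$ with $F+GK$ Hurwitz. Starting from $w(t)$, apply $\hat v=A^{-1}(K\hat z-\mu^rb)$ on $[t,T]$, where $(\hat z,\hat\eta)$ denotes the resulting trajectory. Then $\hat z(s)=e^{(F+GK)(s-t)/\mu}z(t)$. Together with (8), this gives
$$\int_t^T|\hat z|^2\lesssim\mu|z(t)|^2,\qquad \sup_{[t,T]}|\hat\eta|^2\lesssim|\eta(t)|^2+\mu|z(t)|^2 .$$
In particular, the trajectory exists up to $T$, and $\hat v$ is continuous, hence admissible. By (6), its running cost is $\lesssim|\hat z|^2+\mu^2|\hat\eta|^2$, so its total cost is $\lesssim\mu|z(t)|^2+\mu^2|\eta(t)|^2$. The cost $E(t)$ is no larger, since otherwise switching to $\hat v$ would improve on the minimizer. ∎

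**Proof of Lemma 2.** Put $N=|w(0)|^2$. Lemma 1 gives $\int_0^T|y|^2\le E(0)\lesssim\mu N$, and then (8) gives $|\eta|^2\lesssim N$. It remains to bound $z$.

Fix $L$ with $H=F-LC$ Hurwitz, and $P\succ0$ with $H^\top P+PH=-3I$. Write (5) as
$$\mu\dot z=Hz+d,\qquad d=Ly+G(\mu^rb+Av).$$
By (6), $|Pd|^2\le\kappa(\ell+\mu^2|z|^2+\mu^2N)$ for a constant $\kappa$. If $\kappa\mu^2\le1$, then almost everywhere
$$\mu\frac{d}{dt}z^\top Pz=-3|z|^2+2z^\top Pd\le-2|z|^2+|Pd|^2\le-|z|^2+\kappa\ell+\kappa\mu^2N .$$
Let $\Phi=z^\top Pz+\kappa E/\mu$. Using $\dot E=-\ell$ for the first relation below and Lemma 1 for the second, we get
$$\mu\dot\Phi\le-|z|^2+\kappa\mu^2N,\qquad |z|^2\lesssim\Phi\lesssim|z|^2+\mu N .$$
Hence $\mu\dot\Phi\le-c\Phi+(1+\kappa)\mu N$ for a constant $c>0$. Integrating, and using $\Phi(0)\lesssim N$, gives $\Phi(t)\lesssim(e^{-ct/\mu}+\mu)N$. ∎

**Proof of Theorem 1.** Fix a positive multiple $\tau=m\Delta t$ with $Me^{-\lambda\tau}\le\frac12$. Apply Lemma 2 on each of the first $m$ sampling intervals. Since $e^{-c\Delta t/\mu}\lesssim\mu$, the closed loop satisfies
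$$\sup_{[0,\tau]}|w|\lesssim|w(0)|,\qquad |z(\tau)|+\|y\|_{L^2(0,\tau)}\lesssim\sqrt\mu\,|w(0)|.\tag{9}$$
By (4) and (9), there is a constant $\kappa'$ such that, for all small $\mu$,
$$|w(\tau)|\le|z(\tau)|+|\eta(\tau)|\le\left(\tfrac12+\kappa'\sqrt\mu\right)|w(0)|\le\tfrac34|w(0)| .$$
Restarting at $\tau,2\tau,\dots$ and using the first bound in (9) gives $|w(t)|\lesssim(3/4)^{t/\tau}|w(0)|$. Finally, $|w|\le|(\xi,\eta)|\le\mu^{1-r}|w|$ turns this into (7). ∎

## Appendix B. Proofs of Theorem 2 and Proposition 1

The derivation of (9) did not use (4), so (9) holds for any fixed $\tau=m\Delta t$. Let $\eta^0$ solve the zero dynamics from $\eta(0)$. If $|w(0)|\le R$, then $\eta$ and $\eta^0$ stay, on $[0,\tau]$, in a ball independent of $\mu$. Since $f_0$ is Lipschitz on that ball, Gronwall's inequality and (9) give
$$|z(\tau)|+|\eta(\tau)-\eta^0(\tau)|\le\kappa_R\sqrt\mu\,|w(0)|,\tag{10}$$
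with $\kappa_R$ independent of $\mu$.

**Proof of Theorem 2.** By time reversal, there are $\tau=m\Delta t$ and $\delta>0$ such that $|\eta^0(\tau)|\ge3|\eta(0)|$ whenever $|\eta(0)|\le\delta$. Suppose $|z(0)|\le|\eta(0)|\le\delta$. For small $\mu$, (10) with $R=2\delta$ gives
$$|\eta(\tau)|\ge2|\eta(0)|\ge|z(\tau)|.$$
Now start with $z=0$ and an arbitrarily small $\eta\ne0$. Then $|\eta|$ at least doubles in each period $\tau$ until it exceeds $\delta$. ∎

**Proof of Proposition 1(a).** Group $\xi$ into blocks $\xi^j=(y_j,\dots,y_j^{(r_j-1)})$, so that $F,G,C$ are block diagonal. Put
$$\mu_j=\epsilon^{1/(2r_j)},\quad \mu=\max_j\mu_j,\quad z^j_k=\mu_j^{k-1}\xi^j_k,\quad v=\sqrt\epsilon\,u,\quad D=\operatorname{diag}\big(\tfrac{\mu_j}{\mu}I_{r_j}\big).$$
Then $\mu D\dot z=Fz+G(\sqrt\epsilon\,b+Av)$, and $\sqrt\epsilon\,b$ obeys the bound in (6). Write $|z|_D^2=z^\top Dz\le|z|^2$, and measure $w$ by $|z|_D^2+|\eta|^2$. Choose $K,L,P$ block diagonal.

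In Lemma 1 we now have $\int|\hat z|^2\lesssim\sum_j\mu_j|z^j(t)|^2=\mu|z(t)|_D^2$, so that lemma holds with $|z|_D$ in place of $|z|$. In Lemma 2, take $\Phi=z^\top DPz+\kappa E/\mu$. Since $D$ and $P$ commute, the same computation gives
$$\mu\dot\Phi\le-|z|^2+\kappa\mu^2N,\qquad |z|_D^2\lesssim\Phi\lesssim|z|_D^2+\mu N.$$
So Lemma 2 and the contraction argument also hold with $|z|_D$. For fixed $\epsilon$, this norm is equivalent to $|\xi|$. ∎

**Proof of Proposition 1(b).** Choose $\tau=m\Delta t$ so that $|\eta^0(\tau)|\le\frac12|\eta(0)|$ for all $\eta(0)$. For small $\mu$, (10) gives $|w(\tau)|\le\frac34|w(0)|$ whenever $|w(0)|\le R$. This bound can be iterated, and we conclude as in Theorem 1. ∎

## Appendix C. Verification of the Examples

**Example 1.** Write $\dot x=Qx+e_1u$, where $x=(y,\eta)$ and $Q=\begin{pmatrix}1&-3\\1&1\end{pmatrix}$. The minimizer is linear in $x_0$ and satisfies the first-order condition
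$$u(t)=-\frac6T\int_t^Te_1^\top e^{Q(s-t)}e_1\,y(s)\,ds .$$
Thus $\sup|u|=O(\sup|x|)$ as $T\to0$, which gives $x(t)=x_0+O(T|x_0|)$. Substituting back gives $u(t)=-6(1-t/T)y_0+O(T|x_0|)$. Hence
$$x(T)=\big[I+T(Q-3e_1e_1^\top)+O(T^2)\big]x_0 .$$
The matrix $Q-3e_1e_1^\top$ has trace $-1$ and determinant $1$, so it is Hurwitz. For small $T$, the matrix in brackets therefore has spectral radius less than one.

**Example 2.** For $\dot y=u$ and $y_0>0$, the optimal output is
$$y(t)=y_0\frac{\cosh((T-t)/\mu)}{\cosh(T/\mu)}\ge y_0e^{-t/\mu},\qquad\mu=\sqrt\epsilon.\tag{11}$$
The lower bound persists in closed loop, so $x(t)\ge x_0-t/\mu$ for $x_0>0$. No fixed time halves every $x_0$. The infinite horizon value is $\mu\sinh^2x$, which is continuous and positive definite.

**Example 3.** The growth bounds are immediate. When $y=0$, the state $\eta_1$ spends at most a time $\ln4$ in $[1,4]$. Hence $|\eta_2(t)|\le64e^{-2t}|\eta_2(0)|$, and the zero dynamics are globally exponentially stable.

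*The planning problem.* If $\eta_1(0)<1$, then $\dot\eta=(-\eta_1,-2\eta_2)$ for all time, whatever the control. If $\eta_1(0)\ge1$, then $\eta_1\ge e^{-1}>\frac13$ on $[0,1]$ for every control, so $\dot y=u$. In both cases (2) is a strictly convex quadratic problem with a unique, continuous minimizer. In the second case, (11) applies.

*Unbounded overshoot.* Start from $y=\eta_2=a>2$ and $\eta_1=\frac52$. While $y>2$, the velocity $\dot\eta_1$ points into $[2,3]$ at both endpoints. By induction over sampling intervals, $\eta_1\in[2,3]$ and $y\ge ae^{-t/\mu}$ up to the time $t_a=\mu\ln(a/2)$. Therefore $\eta_2(t_a)=a(a/2)^\mu$, and $|x(t_a)|/|x(0)|\to\infty$ as $a\to\infty$.

*The infinite horizon value $V$.* The standing assumptions of [1] require $V$ to be continuous, positive definite and attained by a bounded control. We first minimize over $u\in L^2(0,\infty)$.

If $y\in L^2$, then $\eta_1$ enters $(-\infty,1)$ in finite time, because $\dot\eta_1\le-1+|y|$ until it does. Afterwards $\eta$ decays linearly. So $B=b(\eta(\cdot))\in L^2$ is a $C^1$ function of $(y,\eta(0))\in L^2\times\mathbb R^2$, and
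$$V(x_0)=\inf\big\{\|y\|_{L^2}^2+\epsilon\|\dot y-B\|_{L^2}^2:\ y\in y_0e^{-t}+H_0^1(0,\infty)\big\}.$$
As an infimum of continuous functions of $x_0$, $V$ is finite and upper semicontinuous.

Along convergent initial states, controls of bounded cost have a weakly convergent subsequence in $L^2$, whose trajectories converge locally uniformly. Hence $V$ is lower semicontinuous and attained. Stationarity bounds $|\int u\dot\psi|$ by a multiple of $\|\psi\|_{L^2}$ for all test functions $\psi$. So the minimizer lies in $H^1\subset L^\infty$.

Finally, $V(x_0)=0$ forces $y=u=0$, and hence $B=0$. For large $t$ we have $\eta=(a_1e^{-t},a_2e^{-2t})$ and $B=\eta_1+\eta_2$. Thus $a_1=a_2=0$, and so $x_0=0$.
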